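\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\RS}{\mathrm{RSupp}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{^{\mathrm T}}

\begin{document}
\title{A square-root law for joint sparsity recovery under the Poisson noise model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many photons are needed to recover the common support of $N$ nonnegative $s$-sparse vectors from $M$ Poisson counts each. The mixing matrices may be designed freely, subject to conservation of light, but they must work for every signal. Suppose that the dimension lies between $s^2$ and a fixed power of $s$, that $M\gtrsim s\log s$, and that $MN\lesssim s^2$. For dynamic range $R$ and failure probability $p\le 1/s$, the number of photons required from the faintest source is then of exact order $Rs\log(1/p)/\sqrt{MN}$. The lower bound holds for all matrices and all decoders. The upper bound is attained by a tuning-free convex program. Thus uniform compressed support recovery carries a polynomial penalty under shot noise, and the usual dense and expander matrices are polynomially suboptimal. We also treat recovery with a prescribed number of errors, and find the optimal order of the restricted isometry constant for the I-divergence.
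\end{abstract}

\section{Introduction}

\subsection{Background}

A central feature of compressed sensing is that one matrix serves all sparse signals. Under Gaussian noise this uniformity is cheap. A matrix with a sufficiently strong restricted isometry property (RIP) recovers every support at a signal-to-noise ratio logarithmic in the dimension \cite{tzhang}, as direct observation does.

Chunikhina, Raich and Nguyen \cite{crn} sought such a guarantee for photon counts. In their model, $N$ nonnegative vectors with a common support are observed under Poisson noise, each through its own mixing matrix. They showed that the row sparsest member of a parameter-free confidence set has the correct support if the matrices satisfy the RIP and the nonzero rows are large enough. For $s$ constant rows with sum $\mu$, their conditions require $\mu$ of order at least $sN$. They observed a gap between their bounds and their simulations, and asked when convex relaxation preserves the solution. This leaves a basic question open: how much light does exact recovery need with the best matrices and the best decoder?

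Most of the Poisson literature studies estimation error for a given family of matrices. Dense matrices are analyzed in \cite{rwhm,jrw} and expanders in \cite{expander}, and further risk bounds appear in \cite{rohban,hunt}. Sign consistency of the Lasso under Poisson-like noise is studied in \cite{jia}, and joint sparsity with different matrices under bounded noise in \cite{heckel}. Estimation of a sparse distribution from hashed samples \cite{akls,cko} is closely related. The best schemes there have small $\ell_1$ or $\ell_2$ error, which does not prevent the loss of a few individual sources.

Quadratic lower bounds on the number of measurements are known for cover-free families \cite{dr} and for binary RIP matrices \cite{chandar}. They exclude particular sufficient conditions for recovery from counts, but not recovery itself. We know of no earlier result that determines the photon requirement of uniform support recovery over all physical matrices.

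\subsection{Our contributions}

The results are as follows. 1) Every design needs of order $Rs\log(1/p)/\sqrt{MN}$ photons from its faintest source. 2) There is a design that attains this bound up to a constant when the dimension is polynomial in $s$. Its decoder is a confidence-constrained program whose convex relaxation is exact. 3) Using different matrices is worth a factor of order $\sqrt N$: with one repeated matrix the optimal requirement is $Rs\log(1/p)/\sqrt M$ for every $N$. 4) If fewer than $k$ errors are allowed, the requirement is $Rs/\sqrt{kMN}$ up to logarithms. 5) The best constant in the inequality between I-divergence and squared Euclidean distance on bounded sparse vectors is of order $\sqrt M/s$.

Several ingredients are borrowed. The converse uses a version, with multiplicities, of Dushnik's counting argument for families of permutations \cite{dushnik}. The design combines expanders \cite{bgiks,expander} with the codes of Kautz and Singleton \cite{ks}. Incoherent codes are combined with a sparse recovery matrix for noiseless point queries in \cite{nnw}. Forming a short candidate list is standard in group testing \cite{cheraghchi}, and localization precedes estimation in \cite{cko}. Our statistic is a debiased estimate in the spirit of \cite{zz}, with data-dependent Bernstein radii as in \cite{hunt}.

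\subsection{Notations}

\begin{itemize}
\item $[K]=\{1,\dots,K\}$, $e_j$ is a canonical vector, and $1_T$ is the indicator vector of $T$. Inequalities between vectors are entrywise. Logarithms are natural.
\item A matrix $X$ has columns $x_i$ and entries $X(j,i)$. The set of its nonzero rows is $\RS(X)$, and $\|X\|_{R^0}=|\RS(X)|$. The sum of the Euclidean norms of its rows is $\|X\|_{1,2}$.
\item $\|G\|_{1\to1}$ is the largest $\ell_1$ norm of a column of $G$. The submatrix of $E$ with columns in $T$ is $E_T$.
\item $I(\lambda'\|\lambda)=\sum_r\big(\lambda'_r\log(\lambda'_r/\lambda_r)-\lambda'_r+\lambda_r\big)$ is the I-divergence. It equals the Kullback--Leibler divergence between the corresponding product Poisson laws.
\item $c$ and $C$ denote positive absolute constants that may change between occurrences. The absolute constant $C_0$ is fixed and sufficiently large.
\end{itemize}

\section{Problem formulation: the photon cost of row sparsity pattern recovery}

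There are $K$ possible sources, $M$ detectors and $N$ frames. Source $j$ has intensity $\tilde X(j,i)\ge0$ in frame $i$. We observe independent counts
\begin{equation}
y_i(r)\sim\mathrm{Poisson}\big((A_i\tilde x_i)(r)\big),\qquad r\in[M],\ i\in[N].
\end{equation}
A \emph{mask} is a matrix in $\mathbb R_+^{M\times K}$ whose column sums are at most one, so that it does not create light. A \emph{design} is a list of masks $A_1,\dots,A_N$. Throughout,
\[
s\ge16,\qquad K\ge s^2,\qquad \tau=\frac{\log K}{\log s}.
\]

For $\mu>0$ and $R\ge1$, let $\cX(\mu,R)$ be the set of $K\times N$ matrices that have at most $s$ nonzero rows, all entries of which lie in $[\mu/N,R\mu/N]$. Each active source thus emits on average between $\mu$ and $R\mu$ photons in total. Within the stated limits, its intensity may vary arbitrarily between frames.

\begin{Def}
The \emph{photon cost} $\mu_k^*$ is the infimum of those $\mu$ for which some design and some decoder $\hat S$ satisfy
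\begin{equation}\label{eq:goal}
\sup_{\tilde X\in\cX(\mu,R)}\mathbb P\big(|\hat S\,\triangle\,\RS(\tilde X)|\ge k\big)\le p .
\end{equation}
\end{Def}

Exact recovery is the case $k=1$. As in any RIP guarantee, the masks are fixed before the signal is chosen, and the probability refers only to the counts. Without compression, $\mu=\log(s/p)$ suffices, since one photon from each source identifies the support.

\section{Mask design background}

The following notion explains the limitations of the standard designs.

\begin{Def}
Source $j$ is \emph{$u$-masked} by a set $S_0\not\ni j$ if $\sum_{l\in S_0}A_ie_l\ge u\,A_ie_j$ for every $i\in[N]$.
\end{Def}

Proposition \ref{prop:cost} below shows that if $|S_0|<s$, exact recovery then requires $\mu\ge Ru\log(1/(4p))$. In this section we take $N=1$.

\subsection{Dense masks}

If all entries of a mask lie within a factor of two of each other, as in \cite{jrw}, any $s-1$ sources mask any other source with $u=(s-1)/2$. The cost is at least linear in $s$.

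\subsection{Expander masks}

Suppose that every column has at most $d<s$ nonzero entries and that $K>sM$. Put $u=\lfloor(s-1)/d\rfloor$ and mark the $u$ largest entries of each row. Some column $j$ contains no marked entry. The marked columns of the at most $d$ rows that meet column $j$ then $u$-mask it. For the usual degree $d\asymp\log K$, the cost is again linear in $s$ up to a logarithm.

\subsection{Discussion}

These obstructions disappear if the mask is drawn independently of the signal. Hash each source into $d=\lceil\log_2(2K/p)\rceil$ independent tables of $16s$ detectors. An inactive source shares at least half of its detectors with active sources with probability at most $2^d16^{-d/2}=2^{-d}$. A majority vote therefore succeeds at $\mu=C\log(K/p)$. Our question is how much more a guarantee for all signals must cost.

A column of weight $d$ suffers interference of order $s/d$ from sources chosen to overlap it, and of order $sd/M$ from typical sources. This suggests the weight $d\approx\sqrt M$, and raises two difficulties. A converse must cover arbitrary real entries. Also, codes of this weight are normally decoded only for $s\lesssim\sqrt M$, whereas we need $s$ almost as large as $M$.

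\section{Confidence-constrained row sparsity minimization with coded masks}\label{sec:method}

Assume that $M\ge C_0s\log K$.

\subsection{The masks}

We use the following standard fact \cite[Prop.~II.2]{expander}. There is a bipartite graph with left vertex set $[K]$, left degree $d\le C\log K$ and at most $Cs\log K$ right vertices, whose neighborhoods satisfy
\begin{equation}\label{eq:exp}
|\Gamma(T)|\ge\tfrac78d|T|\qquad\text{whenever }|T|\le2s .
\end{equation}
Let $E$ be its adjacency matrix divided by $d$. It has at most $M/3$ rows, and its columns sum to one.

Next take positive integers $D,q$ with $Dq\le M/3$, and put $n=ND$. A \emph{code} assigns to every source $l$ a word $c_l:[N]\times[D]\to[q]$. A \emph{cell} is a triple $(i,a,v)\in[N]\times[D]\times[q]$, regarded as a detector in frame $i$. Source $l$ occupies the $n$ cells
\[
\Omega_l=\{(i,a,c_l(i,a)):i\in[N],\ a\in[D]\}.
\]
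Let $B_i$ have entry $1/D$ in row $(a,v)$ and column $l$ if $(i,a,v)\in\Omega_l$, and zero otherwise. Our masks are
\begin{equation}\label{eq:design}
A_i=\frac13\begin{pmatrix}E\\E\\B_i\end{pmatrix},
\end{equation}
padded with zero rows. The corresponding blocks of counts are $y_i^{(1)},y_i^{(2)},y_i^{(3)}$. The first block lists candidates, and the third tests them. The second is used to subtract interference from each test.

\subsection{The candidate list}

Call detector $r$ of the first block \emph{lit} if $\sum_iy_i^{(1)}(r)>0$. Let $T$ be the set of sources with at least $d/2$ lit neighbors. Lemmas \ref{lem:list} and \ref{lem:inverse} in the Appendix show that $|T|<2s$ almost surely, and construct a matrix $G$ with
\begin{equation}\label{eq:G}
GE_T=\mathrm{Id},\qquad \|G\|_{1\to1}\le2 .
\end{equation}
For $l\in T$ define the weight
\begin{equation}\label{eq:pi}
\pi_l=1+2\sum_r|G(l,r)|\,(E1_T)(r).
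\qquad\text{Then}\qquad \sum_{l\in T}\pi_l\le5|T|\le10s .
\end{equation}
For $j\in T$, the \emph{load} of a cell of $\Omega_j$ is the total weight of the sources in $T\setminus\{j\}$ that occupy it. Let $\Omega'_j$ consist of the $\lceil n/2\rceil$ least loaded cells of $\Omega_j$, and put
\begin{equation}\label{eq:rho}
\rho_j=\frac1n\sum_{l\in T\setminus\{j\}}\pi_l\,|\Omega'_j\cap\Omega_l| .
\end{equation}

\subsection{The confidence set}

Fix $j\in T$, and let $\Omega'_{j,i}$ be the part of $\Omega'_j$ in frame $i$. Define $w_{j,i}\in[0,1]^T$ by $w_{j,i}(j)=0$ and $w_{j,i}(l)=|\Omega'_{j,i}\cap\Omega_l|/D$ for $l\ne j$. Set
\begin{equation}\label{eq:Z}
Z_j=3\sum_{(i,a,v)\in\Omega'_j}y_i^{(3)}(a,v)-3\sum_{i=1}^Nw_{j,i}\tr Gy_i^{(2)},
\qquad
\phi_j(X)=\sum_{i=1}^N\frac{|\Omega'_{j,i}|}{D}X(j,i).
\end{equation}
The statistic $Z_j$ is a linear combination of the counts in the last two blocks. Let $\hat V_j$ be the same combination with every coefficient squared, and put
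\[
L=\log(9s/p),\qquad \epsilon_j=2\sqrt{\hat V_jL}+14L .
\]
The confidence set is
\[
\cC=\{X\ge0:\ \RS(X)\subseteq T,\ \ \phi_j(X)\ge Z_j-\epsilon_j\text{ for all }j\in T\}.
\]
Following \cite{crn}, we seek its row sparsest member:
\begin{equation}\label{eq:R0}
\underset{X\in\cC}{\text{minimize}}\quad\|X\|_{R^0}.
\end{equation}
By Proposition \ref{prop:convex}, every solution has row support
\begin{equation}\label{eq:Shat}
\hat S=\{j\in T:Z_j>\epsilon_j\}.
\end{equation}
The decoder does not use $\mu$, $R$ or the actual number of sources.

\section{Row sparsity pattern recovery: Theoretical guarantees}

We first state two propositions for the converse and two for the construction, and then the main theorems. All proofs are in the Appendix.

\begin{prop}[The cost of masking]\label{prop:cost}
Fix a design. Let $J$ and $S_0$ be disjoint, with $|J|+|S_0|\le s$, and suppose that $S_0$ $u$-masks every source in $J$.
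\begin{enumerate}
\item[(a)] If $|J|=1$ and some decoder satisfies \eqref{eq:goal} with $k=1$, then $\mu\ge Ru\log(1/(4p))$.
\item[(b)] If $|J|=8k$ and some decoder satisfies \eqref{eq:goal} with $p\le1/4$, then $\mu\ge Ru/8$.
\end{enumerate}
\end{prop}

\begin{prop}[Masking is unavoidable]\label{prop:mask}
Suppose that a design contains $\nu$ distinct masks. Put $m=M\nu$, and let $b$ be an integer with $1\le b\le s/3$ and $9bm\le s^2$. Then there are disjoint sets $J,S_0$ with $|J|=b$ and $|J|+|S_0|\le s$ such that $S_0$ $u$-masks every source in $J$, where
\[
u=\Big\lfloor\frac{s}{3\sqrt{bm}}\Big\rfloor\ge\frac{s}{6\sqrt{bm}} .
\]
\end{prop}

The conclusion holds at every detector in every frame. Its proof uses only the order of the entries in each row of the masks.

\begin{prop}[Coverage and detection]\label{prop:cover}
Use the design \eqref{eq:design} with any code. Let $\tilde X\in\cX(\mu,R)$ with $\mu\ge6(d+L)$. With probability at least $1-p$, we have $\tilde X\in\cC$ and $\hat S\subseteq\RS(\tilde X)$, and $\hat S$ contains every $j\in\RS(\tilde X)$ for which
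\[
\mu\ge800(1+R\rho_j)L .
\]
\end{prop}

\begin{prop}[Codes with small load]\label{prop:code}
Let $M\ge C_0s\log K$. The statements below hold simultaneously for all sets $T$ and all nonnegative weights on $T$ with sum at most $10s$.
\begin{enumerate}
\item[(a)] There is an explicit code with $|\Omega_j\cap\Omega_l|\le\gamma n$ for $j\ne l$, where $\gamma=24\tau/\sqrt{M\min(M,N)}$. For this code, $\rho_j\le1+240\tau s/\sqrt{MN}$ for all $j\in T$.
\item[(b)] For each $1\le k\le s$ there is a code for which fewer than $k$ sources $j\in T$ have
\[
\rho_j>C\Big(1+s\sqrt{\frac{\log K}{kMN}}\Big).
\]
\end{enumerate}
\end{prop}

The load in part (a) has the same dependence on $s$, $M$ and $N$ as the masking in Proposition \ref{prop:mask}. This gives the main result.

\begin{thm}[Square-root law]\label{thm:main}
Let $M\ge C_0s\log K$, $R\ge1$ and $0<p\le1/s$.
\begin{enumerate}
\item[(a)] If $MN\le s^2/9$, then
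\begin{equation}\label{eq:law}
\frac1{12}\,\frac{Rs}{\sqrt{MN}}\log\frac1p\ \le\ \mu_1^*\ \le\ C\tau\,\frac{Rs}{\sqrt{MN}}\log\frac1p .
\end{equation}
\item[(b)] If $MN>s^2/9$, then $\frac12\log(1/p)\le\mu_1^*\le C\tau R\log(1/p)$.
\item[(c)] If $M\le s^2/9$ and designs are restricted to $A_1=\dots=A_N$, then for every $N$ the cost satisfies \eqref{eq:law} with $\sqrt M$ in place of $\sqrt{MN}$.
\end{enumerate}
The upper bounds are attained by the design \eqref{eq:design} and the program \eqref{eq:R0}, applied in (c) to the sum of the frames.
\end{thm}

When $K$ is polynomial in $s$, the factor $\tau$ is bounded and \eqref{eq:law} gives the exact order. For example, take $N=1$, bounded $R$, $p=1/s$ and $M\asymp s\log s$. Direct observation needs of order $\log s$ photons per source, and the best mask needs of order $\sqrt{s\log s}$. The expander and dense masks of Section III need at least of order $s$ and $s\log s$, respectively. For bounded $R$ and $\tau$, in the range of the theorem, compression costs only a constant factor exactly when $MN\gtrsim s^2$.

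\begin{thm}[Recovery with errors]\label{thm:errors}
Let $M\ge C_0s\log K$, $R\ge1$, $0<p\le1/4$, $k\ge1$ and $72kMN\le s^2$. Then
\[
\frac1{136}\,\frac{Rs}{\sqrt{kMN}}\ \le\ \mu_k^*\ \le\ C\,\frac{Rs}{\sqrt{kMN}}\sqrt{\log K}\,\log\frac sp+C\log K .
\]
\end{thm}

Allowing a few errors therefore does not remove the penalty. It becomes polylogarithmic only as $k$ approaches $s^2/(MN)$. This is why it is not visible in $\ell_1$ risk bounds, which tolerate the loss of a small fraction of the sources.

The maximum likelihood analysis of \cite{crn} passes from I-divergence to Euclidean distance through Pinsker's inequality and the RIP. The last theorem gives the best possible inequality between these two quantities on bounded sparse vectors. For a mask $A$, let
\[
\kappa(A)=\inf\left\{\frac{I(Ax'\|Ax)}{\|x'-x\|_2^2}:\ x\ne x'\text{ in }[0,1]^K,\text{ each with at most $s$ nonzero entries}\right\}.
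\]
The identity matrix has $\kappa\ge1/2$.

\begin{thm}[Restricted isometry for the I-divergence]\label{thm:rip}
If $C_0s\log K\le M\le s^2/9$, then
\[
\frac c\tau\,\frac{\sqrt M}{s}\ \le\ \sup_A\kappa(A)\ \le\ 6\,\frac{\sqrt M}{s},
\]
where the supremum is over all $M\times K$ masks.
\end{thm}

\section{Convex relaxation}

Consider the convex program
\begin{equation}\label{eq:L12}
\underset{X\in\cC}{\text{minimize}}\quad\|X\|_{1,2}.
\end{equation}

\begin{prop}[Exact relaxation]\label{prop:convex}
Both \eqref{eq:R0} and \eqref{eq:L12} have solutions, and every solution of either has the row support $\hat S$ of \eqref{eq:Shat}.
\end{prop}

Hence the upper bounds of Theorems \ref{thm:main} and \ref{thm:errors} hold for \eqref{eq:L12}. The support is computed in polynomial time, with one inversion of a matrix of order less than $2s$. The relaxation is exact because $\cC$ constrains each row separately. We make no such claim for the global confidence sets of \cite{crn}.

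\section{Conclusion}

Uniform support recovery from compressed photon counts has a price of order $s/\sqrt{MN}$ relative to direct observation, as long as this ratio exceeds a constant. No choice of fixed masks avoids it, and a combination of expanders and superimposed codes attains it. Changing the mask between frames lowers the price by $\sqrt N$, even for sources whose intensities fluctuate.

The bounds match up to constants for exact recovery with $K$ polynomial in $s$. For larger $K$, and for recovery with errors, logarithmic gaps remain. We have not treated $K<s^2$, and the construction assumes $M\ge C_0s\log K$ and no background light. Mild compression, with $K$ a small multiple of $M$, seems to require a different argument.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:cost}}

For $\omega\in\{0,1\}^J$, let $X^\omega$ have constant rows $R\mu/N$ on $S_0$, constant rows $\omega_j\mu/N$ for $j\in J$, and zero rows elsewhere. Then $X^\omega\in\cX(\mu,R)$.

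Suppose that $\omega'$ is obtained from $\omega$ by changing $\omega_j$ from $0$ to $1$. Let $\lambda$ and $\lambda+\Delta$ be the two mean vectors, stacked over all frames. We have $\Delta\ge0$ and $\|\Delta\|_1\le\mu$, and masking gives $\lambda\ge Ru\Delta$. Using $\log(1+z)\le z$,
\begin{equation}\label{eq:KL}
I(\lambda+\Delta\|\lambda)\le\sum_{r:\Delta_r>0}\frac{\Delta_r^2}{\lambda_r}\le\frac{\mu}{Ru}.
\end{equation}

(a) The two error probabilities of any test between laws at divergence $I$ sum to at least $e^{-I}/2$ \cite[Lemma~2.6]{tsybakov}. Thus $2p\ge\frac12e^{-\mu/(Ru)}$, which is the claim.

(b) Suppose that $\mu<Ru/8$. By \eqref{eq:KL} and Pinsker's inequality, neighboring laws are within $1/4$ in total variation. Draw $\omega$ uniformly. Each $j\in J$ is then misclassified with probability at least $3/8$. So the number $H\le8k$ of errors in $J$ satisfies
\[
3k\le\mathbb EH\le k+7k\,\mathbb P(H\ge k).
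\]
Hence $\mathbb P(H\ge k)\ge2/7>1/4$, which contradicts \eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:mask}}

Stack the distinct masks into an $m\times K$ matrix. For each row $r$, order the columns by decreasing entry, breaking ties by index. Let $H_r$ be the first $u$ columns in this order. Put $h=\lceil s/3\rceil$. Since $u\ge1$ and $bmu^2\le s^2/9$,
\[
mu+(h-1+b)\le s^2/9+2s/3\le K .
\]
We can therefore choose a set $U$ of $h-1+b$ columns that is disjoint from every $H_r$.

Arrange $U$ in uniformly random order. Let $J$ be its first $b$ elements and $V$ the remaining $h-1$. For $j\in J$, call the pair $(j,r)$ \emph{exposed} if fewer than $u$ elements of $V$ precede $j$ in the order of row $r$. Consider the element $j$ in any fixed one of the first $b$ positions. Given the set $V\cup\{j\}$, it is uniform on that set, so $(j,r)$ is exposed with probability at most $u/h$. Hence some choice of $J$ has at most $bmu/h$ exposed pairs. Fix this choice.

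Let $S_0$ be the union of $V$ and of the sets $H_r$ over all rows $r$ that occur in an exposed pair. This set is disjoint from $J$, and
\[
|S_0|+|J|\le(h-1)+\frac{bmu^2}{h}+b\le\frac s3+\frac s3+\frac s3=s .
\]
For every $j\in J$ and every row $r$, at least $u$ columns of $S_0$ precede $j$. They come from $H_r$ if $(j,r)$ is exposed, and from $V$ otherwise. Each has an entry in row $r$ at least as large as that of $j$, and all other entries are nonnegative. This is the masking inequality. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:cover}}

\subsubsection{Auxiliary lemmas}

Write $S=\RS(\tilde X)$.

\begin{lem}\label{lem:list}
Almost surely $|T|<2s$. If $\mu\ge6(d+L)$, then $\mathbb P(S\not\subseteq T)\le se^{-L}$.
\end{lem}

\begin{proof}
Almost surely all lit detectors lie in $\Gamma(S)$. If $T\setminus S$ contained a set $J$ of size $s$, then
\[
|\Gamma(S\cup J)|\le d|S|+ds/2<\tfrac78d(|S|+s),
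\]
contrary to \eqref{eq:exp}. Thus $|T|<2s$.

For $j\in S$, the neighbors of $j$ are unlit independently, each with probability at most $e^{-\mu/(3d)}$. More than half are unlit with probability at most $2^de^{-\mu/6}\le e^{-L}$. A union bound over $S$ completes the proof.
\end{proof}

\begin{lem}\label{lem:inverse}
For every $T$ with $|T|\le2s$, a matrix $G$ satisfying \eqref{eq:G} can be computed in polynomial time.
\end{lem}

\begin{proof}
For nonempty $T'\subseteq T$, at least $2|\Gamma(T')|-d|T'|\ge\frac34d|T'|$ detectors have exactly one neighbor in $T'$. So some $l\in T'$ has at least $3d/4$ neighbors shared with no other member of $T'$. Assign these to $l$, remove $l$, and repeat. This gives disjoint sets $\Gamma_l\subseteq\Gamma(\{l\})$, $l\in T$, each of size at least $3d/4$.

Let $P$ have the rows $1_{\Gamma_l}\tr$. Then $\|P\|_{1\to1}\le1$. The matrix $PE_T$ is nonnegative, its column sums are at most $1$, and its diagonal entries are at least $3/4$. Hence $\|\mathrm{Id}-PE_T\|_{1\to1}\le1/2$. By the Neumann series, $G=(PE_T)^{-1}P$ exists and satisfies \eqref{eq:G}.
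\end{proof}

\begin{lem}\label{lem:bern}
Let $\xi_r\sim\mathrm{Poisson}(\lambda_r)$ be finitely many independent variables, and let $|h_r|\le6$. Put $Z=\sum_r h_r\xi_r$, $V=\sum_r h_r^2\lambda_r$ and $\hat V=\sum_r h_r^2\xi_r$. With probability at least $1-4e^{-L}$,
\[
|Z-\mathbb EZ|\le2\sqrt{\hat VL}+14L\le3\sqrt{VL}+26L .
\]
\end{lem}

\begin{proof}
For $|\theta|<1/2$,
\[
\log\mathbb Ee^{\theta(Z-\mathbb EZ)}=\sum_r\lambda_r(e^{\theta h_r}-1-\theta h_r)\le\frac{V\theta^2}{2(1-2|\theta|)} .
\]
Bernstein's inequality gives $|Z-\mathbb EZ|\le\sqrt{2VL}+2L$ with probability at least $1-2e^{-L}$.

On $[0,1]$ we have $e^{-z}-1\le-z/2$ and $e^z-1\le2z$. Therefore $\mathbb Ee^{-\hat V/36}\le e^{-V/72}$ and $\mathbb Ee^{\hat V/36}\le e^{V/18}$. By Markov's inequality, each of the bounds $V\le2\hat V+72L$ and $\hat V\le2V+36L$ fails with probability at most $e^{-L}$. Substituting them gives the two inequalities.
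\end{proof}

\subsubsection{Proof of Proposition \ref{prop:cover}}

Condition on the first block of counts, on the event that $S\subseteq T$ and $|T|<2s$. The other two blocks keep their laws, and the coefficients in \eqref{eq:Z} become deterministic. They have absolute value at most $6$, because $\|G\tr w_{j,i}\|_\infty\le2$.

\emph{Mean.} The first term of $Z_j$ has mean $\phi_j(\tilde X)+\sum_i\sum_{l\in T}w_{j,i}(l)\tilde X(l,i)$. Since $S\subseteq T$ and $GE_T=\mathrm{Id}$, the subtracted term has mean equal to the double sum. Hence $\mathbb EZ_j=\phi_j(\tilde X)$.

\emph{Variance.} Let $P_0=R\mu/N$, so that $\tilde x_i\le P_01_T$ for all $i$. The variance of the first term is three times its mean, and is at most
\[
3\phi_j(\tilde X)+3P_0\sum_{l\in T}\sum_iw_{j,i}(l).
\]
The variance of the second term is $3\sum_i\sum_r\big((G\tr w_{j,i})(r)\big)^2(E\tilde x_i)(r)$. By Cauchy--Schwarz, \eqref{eq:G} and $0\le w_{j,i}\le1$,
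\[
\big((G\tr w_{j,i})(r)\big)^2\le2\sum_{l\in T}|G(l,r)|\,w_{j,i}(l).
\]
Moreover, $E\tilde x_i\le P_0E1_T$ in every frame, and $\sum_iw_{j,i}(l)=|\Omega'_j\cap\Omega_l|/D$ for $l\ne j$. Adding the two variances and using \eqref{eq:pi} and \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:var}
V_j:=\mathrm{Var}\,Z_j\le3\phi_j(\tilde X)+3R\mu\rho_j .
\end{equation}

\emph{Coverage.} Apply Lemma \ref{lem:bern} to every $j\in T$. Together with Lemma \ref{lem:list}, the total failure probability is at most $se^{-L}+8se^{-L}=p$. On the remaining event,
\[
|Z_j-\phi_j(\tilde X)|\le\epsilon_j\le3\sqrt{V_jL}+26L\qquad\text{for all }j\in T .
\]
Thus $\tilde X\in\cC$. For $j\in T\setminus S$ we have $\phi_j(\tilde X)=0$, so $j\notin\hat S$.

\emph{Detection.} Let $j\in S$ satisfy $\mu\ge800(1+R\rho_j)L$, and write $\phi=\phi_j(\tilde X)$. Since $|\Omega'_j|\ge n/2$, we have $\phi\ge\mu/2\ge400(1+R\rho_j)L$. By \eqref{eq:var}, $V_j\le6\phi(1+R\rho_j)$. Therefore
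\[
\epsilon_j\le\big(3\sqrt{6/400}+26/400\big)\phi<\phi/2 ,
\]
and $Z_j\ge\phi-\epsilon_j>\epsilon_j$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:code}}

(a) Put $N'=\min(M,N)$. Choose a power of two $q$ with $\sqrt{MN'}/6<q\le\sqrt{MN'}/3$, and let $D=\lfloor M/(3q)\rfloor\ge1$. Then $q\ge\sqrt s$ and $n\ge MN/(6q)\ge q$.

Label the $n$ positions $(i,a)$ by elements of the field $\mathbb F_q$, using each element at most $\lceil n/q\rceil\le2n/q$ times. Assign to the sources distinct polynomials over $\mathbb F_q$ of degree less than $t=\lceil\log K/\log q\rceil$. The word of a source consists of the values of its polynomial at the labels. Two such polynomials agree at no more than $t-1\le2\tau$ points. Hence
\[
|\Omega_j\cap\Omega_l|\le4\tau n/q\le\gamma n ,
\]
and \eqref{eq:rho} gives $\rho_j\le10s\gamma$. This equals $240\tau s/\sqrt{MN}$ if $N\le M$. Otherwise it equals $240\tau s/M\le1$.

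(b) Set
\[
D=\Big\lceil\sqrt{\frac{M\log K}{kN}}\Big\rceil,\qquad
q=\Big\lfloor\frac M{3D}\Big\rfloor,\qquad
\Lambda=\frac{7kn}q+3\log K .
\]
Since $M\ge C_0k\log K$,
\begin{equation}\label{eq:par}
\frac DM\le\frac1M+\sqrt{\frac{\log K}{kMN}}\le\frac2{\sqrt{C_0}\,k},
\qquad
n\ge\sqrt{\frac{MN\log K}k}\ge\sqrt{C_0}\log K .
\end{equation}
For large $C_0$ it follows that $q\ge M/(6D)\ge112k$ and $n\ge48\log K$. Thus $n\ge8\Lambda$.

Choose all symbols of the code independently and uniformly. For a set $F$ of $2k$ sources, put
\[
\delta(F)=2kn-\Big|\bigcup_{l\in F}\Omega_l\Big| .
\]
Reveal the $2kn$ symbols of $F$ one at a time. Then $\delta(F)$ counts the symbols that repeat an earlier cell, and each does so with conditional probability at most $2k/q$. Therefore
\[
\mathbb Ee^{\delta(F)}\le\exp\big(4(e-1)k^2n/q\big)\le\exp(7k^2n/q),
\qquad
\mathbb P(\delta(F)>k\Lambda)\le K^{-3k}.
\]
There are at most $K^{2k}$ sets $F$. We may thus fix a code with $\delta(F)\le k\Lambda$ for all of them.

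Put $\rho=40s\Lambda/(kn)$. Suppose that $W\subseteq T$ consists of $k$ sources with $\rho_j>\rho$. For $l\notin W$, let $g_l=|\Omega_l\cap\bigcup_{j\in W}\Omega_j|$. Let $U$ consist of $k$ sources in $[K]\setminus W$ with the largest values of $g_l$. Since $\sum_{l\in U}g_l\le\delta(W\cup U)\le k\Lambda$,
\begin{equation}\label{eq:hits}
g_l\le\Lambda\qquad\text{for all }l\notin W\cup U .
\end{equation}

For each $j\in W$, some cell of $\Omega'_j$ has load greater than $\rho$, and hence so does every cell of $\Omega_j\setminus\Omega'_j$. This gives at least $kn/2$ pairs consisting of a source $j\in W$ and a cell of $\Omega_j$ with load greater than $\rho$.

A cell occupied by $a\ge2$ members of $W\cup U$ contributes $a-1\ge a/2$ to $\delta(W\cup U)$. So at most $2k\Lambda\le kn/4$ of our pairs involve such a cell. The remaining pairs, at least $kn/4$ in number, have distinct cells, and their loads come entirely from $T\setminus(W\cup U)$. Summing these loads and using \eqref{eq:hits},
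\[
\frac{kn}4\,\rho<\sum_{l\in T\setminus(W\cup U)}\pi_lg_l\le10s\Lambda .
\]
This contradicts the definition of $\rho$. Hence fewer than $k$ sources have $\rho_j>\rho$. Finally, by \eqref{eq:par},
\[
\rho=\frac{280s}q+\frac{120s\log K}{kn}\le C\Big(1+s\sqrt{\frac{\log K}{kMN}}\Big).
\]
\hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Lower bounds.} Apply Proposition \ref{prop:mask} with $b=1$, and then Proposition \ref{prop:cost}(a). A design with $\nu$ distinct masks and $9M\nu\le s^2$ needs
\[
\mu\ge\frac{Rs}{6\sqrt{M\nu}}\log\frac1{4p}\ge\frac{Rs}{12\sqrt{M\nu}}\log\frac1p ,
\]
because $p\le1/16$. Using $\nu\le N$ gives (a), and $\nu=1$ gives (c).

For (b), recovery of $\tilde X=0$ forces the decoder to return the empty set with probability at least $1/2$ when all counts vanish. A single source with row sum $\mu$ produces no counts with probability at least $e^{-\mu}$. Hence $p\ge e^{-\mu}/2$, and $\mu\ge\frac12\log(1/p)$.

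\emph{Upper bounds.} By Propositions \ref{prop:cover} and \ref{prop:code}(a), $\hat S=\RS(\tilde X)$ with probability at least $1-p$ whenever
\[
\mu\ge6(d+L)+800\Big(1+R+\frac{240\tau Rs}{\sqrt{MN}}\Big)L .
\]
Since $p\le1/s$, we have $L\le3\log(1/p)$ and $d\le C\tau\log(1/p)$. This proves (a) and (b).

For (c), use the one-frame mask $A$ in every frame. Then $\sum_iy_i$ has independent Poisson entries with mean vector $A\sum_i\tilde x_i$. The nonzero entries of $\sum_i\tilde x_i$ lie in $[\mu,R\mu]$, so (a) applies with $N=1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:errors}}

Since $M\ge s$, the hypothesis gives $8k\le s/9$. Proposition \ref{prop:mask} therefore applies with $b=8k$. Proposition \ref{prop:cost}(b) then gives $\mu\ge Rs/(48\sqrt{8kMN})$, and $48\sqrt8<136$.

For the upper bound, use the code of Proposition \ref{prop:code}(b). Under the hypothesis, $s\sqrt{\log K/(kMN)}\ge1$. Hence fewer than $k$ candidates have $\rho_j>Cs\sqrt{\log K/(kMN)}$. Also $L\le2\log(s/p)$ and $d\le C\log K$. At the stated value of $\mu$, Proposition \ref{prop:cover} shows that, with probability at least $1-p$, no inactive source is declared and only those exceptional candidates can be missed. \hfill$\square$

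\subsection{Proof of Theorem \ref{thm:rip}}

\emph{Upper bound.} Take $J=\{j\}$ and $S_0$ from Proposition \ref{prop:mask} with $b=1$ and $m=M$. Let $x=1_{S_0}$ and $x'=x+e_j$. As in \eqref{eq:KL}, $I(Ax'\|Ax)\le1/u\le6\sqrt M/s$.

\emph{Lower bound.} Use \eqref{eq:design} with $N=1$ and the code of Proposition \ref{prop:code}(a). Write $B=B_1$, and replace $\gamma$ by $\min(\gamma,1)$. Let $v=x'-x$, and let $T$ now denote the union of the two supports. Omitting rows with zero denominator, put
\[
Q_E=\sum_r\frac{((Ev)(r))^2}{(E1_T)(r)},\qquad Q_B=\sum_r\frac{((Bv)(r))^2}{(B1_T)(r)} .
\]
For scalars, Taylor's formula gives $I(z'\|z)\ge(z'-z)^2/(2\max(z,z'))$. Since $Ax$ and $Ax'$ are at most $A1_T$,
\begin{equation}\label{eq:IQ}
I(Ax'\|Ax)\ge\tfrac16(2Q_E+Q_B).
\end{equation}
By Lemma \ref{lem:inverse} and Cauchy--Schwarz,
\begin{equation}\label{eq:l1}
\|v\|_1^2\le4\|Ev\|_1^2\le8sQ_E .
\end{equation}

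Let $b=\lceil1/(2\gamma)\rceil\le3/(2\gamma)$, and let $J\subseteq T$ index the $\min(b,|T|)$ entries of $v$ that are largest in absolute value. Then
\begin{equation}\label{eq:tail}
\sum_{l\notin J}v(l)^2\le\|v\|_1^2/b\le2\gamma\|v\|_1^2 .
\end{equation}
For $j\in J$, let $U_j$ be the set of cells of $\Omega_j$ occupied by no other member of $J$. These sets are disjoint, and $|U_j|\ge n(1-(b-1)\gamma)\ge n/2$. Put $\sigma_j=\sum_{r\in U_j}(Bv)(r)$. The overlap bound gives
\[
|v(j)|\le2|\sigma_j|+2\gamma\|v\|_1,\qquad \sum_{r\in U_j}(B1_T)(r)\le1+2s\gamma .
\]
By Cauchy--Schwarz and disjointness, $\sum_{j\in J}\sigma_j^2\le(1+2s\gamma)Q_B$. Consequently
\[
\sum_{j\in J}v(j)^2\le8(1+2s\gamma)Q_B+12\gamma\|v\|_1^2 .
\]
Adding \eqref{eq:tail}, and then using \eqref{eq:l1} and \eqref{eq:IQ}, yields
\[
\|v\|_2^2\le8(1+2s\gamma)Q_B+112s\gamma Q_E\le336(1+s\gamma)\,I(Ax'\|Ax).
\]
Since $1+s\gamma\le C\tau s/\sqrt M$, the theorem follows. \hfill$\square$

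\subsection{Proof of Proposition \ref{prop:convex}}

Each $\phi_j$ is a nonzero functional of row $j$ alone, with nonnegative coefficients. Hence $\cC$ is a product, over rows, of nonempty closed convex sets. Both objectives are sums over rows, and each summand attains its minimum on its set. Each summand vanishes at the zero row and is positive elsewhere. So row $j$ of a minimizer is zero exactly when the zero row is feasible, that is, when $j\notin T$ or $Z_j\le\epsilon_j$. \hfill$\square$

\end{document}
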